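\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Provable Limits of Inference without Structure Learning in Random Continuous-Action Graphical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the structure of a graphical game must be learned before the game can be solved. We answer this for random $n$-player games in which each player has $d$ random in-neighbors, $d$ is at least a large constant, and the pairwise utilities have independent random-sign coefficients in a fixed finite product basis. For every Lipschitz per-player loss, such as regret or negative payoff, we identify a threshold $\ell^*$, which is the value of a one-player stochastic control problem. When $d/n$ is small, any average loss above $\ell^*$ is reached with a number of noisy payoff samples independent of $n$ and $d$. Conversely, consider any procedure that gathers information player by player, with unlimited adaptivity and computation. If it beats $\ell^*$ by a fixed margin with constant probability, then its observations reveal a constant fraction of the edges. At constant noise it therefore needs $\Omega(d\log(n/d))$ samples, while $\mathcal{O}(d\log n)$ samples recover the whole game. For approximate Nash equilibria, with features that separate actions, we give an explicit criterion for the threshold to be positive.
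\end{abstract}

\section{Introduction}
A graphical game \cite{KLS} describes a large population in which each payoff depends on the actions of a few other players. Algorithms for such games usually take the graph as input. In applications the graph is hidden, and one sees only the payoffs that result from joint actions.

\paragraph{Inference in Graphical Games.}
An inference problem asks for a strategy profile with a desired property, such as being close to a Nash equilibrium or having high welfare. We treat these problems together. Each player has a loss that depends on its action and on the combined effect of its in-neighbors, and the goal is a profile with small average loss.

\paragraph{Learning Graphical Games.}
A line of work recovers the graph from data \cite{HO,GH,BH19}. Barik and Honorio \cite{BH} consider continuous actions and pairwise utilities expanded in a basis. Under an incoherence condition, they give a bound of $\mathcal{O}(d^3\log n)$ noisy payoff samples. Their motivation is that the structure has to be recovered before inference can be done.

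This premise is far from obvious. To constant accuracy, a profile is described by $\mathcal{O}(n)$ bits, whereas the graph takes about $nd\log(n/d)$ bits. Moreover, a player can improve its action by watching its own payoff, without knowing who affects it. We therefore ask: \emph{what can be inferred about a graphical game without learning its graph?}

\paragraph{Related Work.}
Fearnley et al.\ \cite{FGGS} ask when an equilibrium can be found without discovering all payoffs. They show that this is possible for some congestion games, but their method for graphical games learns the entire game. Goldberg and Roth \cite{GR} prove logarithmic query bounds for approximate correlated equilibria. Strong query and communication lower bounds for Nash equilibria are known for unrestricted payoff tables \cite{HM,Rub,BR,GoR}. They do not address the recovery of a sparse graph. In experiments on unknown networks, some aggregate effects can be estimated without the network \cite{CEY}.

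For random networks and games, a transition to chaos has been derived for particular dynamics \cite{SCS,MSS,GF,GBB,CG}. The stability criterion in our Theorem~\ref{thm:nash} is the one familiar from \cite{SCS,MSS}. Our contribution is that it decides whether every successful procedure must learn edges.

Our control problem, and the algorithm that attains it, are modeled on incremental message passing for spin glasses \cite{Sub,Mon,AMS} and its state evolution \cite{BM}. Optimality of such methods is known within restricted classes, such as first-order or Lipschitz algorithms \cite{CMW,HS}. Our lower bound assumes no stability and no limit on the number of steps. Its proof borrows the product structure of communication protocols, sequential covers \cite{RST}, greedy regularity arguments \cite{FK} and ultrafilter limits \cite{ES}.

\paragraph{Contribution.}
For the random games of Section~\ref{sec:assum}, with $d$ and $n/d$ larger than a constant, we establish the following.
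\begin{enumerate}
\item {\bf Exact threshold -} We characterize the smallest average loss $\ell^*$ that can be approached while recovering a vanishing fraction of the edges (Theorem~\ref{thm:main}).
\item {\bf Nash equilibria -} When the features separate actions, we determine exactly when arbitrarily small average regret is attainable in this way (Theorem~\ref{thm:nash}). It is not attainable in linear influence games with a nonzero bias, nor in the simplest biased Fourier game.
\item {\bf Sample complexity -} At constant noise, a target above $\ell^*$ costs $\mathcal{O}(1)$ samples. For $d\le n^{0.99}$, a feasible target below $\ell^*$ costs $\Theta(d\log n)$ samples, as much as recovering the whole game (Corollary~\ref{cor:samples}).
\end{enumerate}

\section{Preliminaries}
This section defines the games and the procedures that we study.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm. For arrays $v,v'$ with one scalar or vector entry per player, set
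\[
\inner{v}{v'}=\frac1n\sum_{i=1}^n v_i\cdot v_i',\qquad \|v\|^2=\inner vv .
\]
Let $\ball=\{v\in(\real^r)^n:\max_i|v_i|\le1\}$. The letter $G$ denotes a standard Gaussian vector in $\real^r$. The in-neighbors of player $i$ form the set $S_i$. For a measure $\nu$ we abbreviate $\int f(a)\,d\nu(a)$ to $f(\nu)$.

\subsection{Model}
All players have the same action set $\actions$. Given $w:\actions\to\real$ and features $\psi,\chi:\actions\to\real^r$, the utility of player $i$ is
\begin{equation}\label{eq:utility}
u_i(a)=w(a_i)+\sum_{j\in S_i}\psi(a_i)^\top A_{ij}\,\chi(a_j),\qquad A_{ij}\in\real^{r\times r}.
\end{equation}
This is the pairwise model of \cite{BH} with finitely many product basis functions. Set $A_{ij}=0$ for $j\notin S_i$. We call $A_i=(A_{ij})_j$ the \emph{row} of player $i$, and write $A_iv=\sum_jA_{ij}v_j$ and $Av=(A_iv)_i$.

A \emph{profile} consists of independent mixed actions $\nu_1,\dots,\nu_n$. Put $x_j=\chi(\nu_j)$. Action $a$ then earns player $i$ the expected payoff $w(a)+\psi(a)\cdot A_ix$, and we call $A_ix$ its \emph{field}. For a loss $\ell:\actions\times\real^r\to\real$, the average loss of the profile is
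\[
\loss=\frac1n\sum_{i=1}^n\ell(\nu_i,A_ix).
\]
The choice $\ell(a,y)=-w(a)-\psi(a)\cdot y$ gives welfare maximization. The choice
\[
\reg(a,y)=\max_{a'\in\actions}\{w(a')+\psi(a')\cdot y\}-w(a)-\psi(a)\cdot y
\]
gives the average regret, which is at most $\epsilon$ at every $\epsilon$-Nash equilibrium.

\subsection{Sampling Mechanism}
A \emph{payoff sample} at a chosen joint action $a$ consists of the $n$ numbers $u_i(a)$, each with independent $N(0,\sigma^2)$ noise. Perturbing the products in \eqref{eq:utility} by independent Gaussians, as in \cite{BH}, produces noise of this form.

Our lower bound allows much more. A \emph{learner} has a random seed, independent of $A$, and runs for an arbitrary finite number $T$ of steps. At step $k$ it selects a player $i_k$ and a randomized function with values in a standard Borel space. It is then told the value of this function at the row $A_{i_k}$. Both selections depend measurably on the seed and the earlier answers. The seed and all answers form the \emph{transcript}, from which the learner computes a profile.

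A payoff sample amounts to $n$ steps. Gradient queries, best-response queries and protocols in which players broadcast messages about their own utilities are also covered. Equilibria supplied from outside are not covered, since they would already solve the equilibrium problem. A learner that uses payoff samples is \emph{completely uncoupled} if each player's actions and output depend only on its own payoffs and private randomness.

\paragraph{Estimation.}
Draw $\widehat S_1,\dots,\widehat S_n$ from the posterior law of the neighborhoods given the transcript. The \emph{recovery rate} of the learner is the expected fraction of edges that this estimator finds:
\begin{equation}\label{eq:delta}
\Delta=\frac1{nd}\sum_i\E|\widehat S_i\cap S_i|=\frac1{nd}\sum_{i,j}\E\big[\Pr(j\in S_i\mid\text{transcript})^2\big].
\end{equation}

\section{Theoretical Results}
We first define the threshold. A \emph{control} consists of a filtration $(\cH_t)_{t\ge0}$, a standard $\real^r$-valued $(\cH_t)$-Brownian motion $W$, and a random mixed action $\nu$. Writing $X=\chi(\nu)$ and $Q=\E|X|^2$, we require that $\nu$ be $\cH_Q$-measurable and that
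\begin{equation}\label{eq:constraint}
\E\big|\E[X\mid\cH_t]\big|^2\ge t\qquad\text{for all }0\le t\le Q .
\end{equation}
The threshold is
\begin{equation}\label{eq:threshold}
\ell^*=\inf_{\text{controls}}\E\,\ell(\nu,W_Q).
\end{equation}
Here $W_Q$ represents the final field of a typical player. Constraint \eqref{eq:constraint} says that players cannot discover their fields faster than they commit to their actions.

\subsection{Assumptions}\label{sec:assum}
The following assumptions are in force throughout.

\begin{assumption}\label{as:features}
The set $\actions$ is a compact metric space, the maps $w,\psi,\chi$ are continuous, and $|\chi|\le1$. The coordinates of $\psi$ are linearly independent. So are the coordinates of $\chi$ together with the constant function.
\end{assumption}

No concavity is needed. The bound on $\chi$ is a normalization, because $\psi$ can be rescaled.

\begin{assumption}\label{as:random}
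The rows are independent. The set $S_i$ is a uniformly random $d$-subset of the other players. For $j\in S_i$, the entries of $A_{ij}$ are independent and uniform on $\{\pm1/\sqrt d\}$.
\end{assumption}

This scaling keeps the fields of order one. Jensen's inequality in \eqref{eq:delta} gives $\Delta\ge d/(n-1)$, the rate of a random guess.

\begin{assumption}\label{as:loss}
The loss $\ell$ is continuous, and is $L$-Lipschitz in the field.
\end{assumption}

The learner knows $w,\psi,\chi,\ell$ and the law of $A$. All constants may depend on $\actions,r,w,\psi,\chi$ and $\ell$.

\subsection{Posterior Martingale Method}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:features}--\ref{as:loss} hold. For every $\eta\in(0,1)$ there are positive constants $\delta,d_0,N$, independent of $n,d,\sigma$, such that the following hold whenever $d\ge d_0$.
\begin{enumerate}
\item Every learner with $\Pr(\loss\le\ell^*-\eta)\ge\eta$ has recovery rate $\Delta\ge\delta$.
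\item If $n\ge d_0d$ and $\sigma>0$, a completely uncoupled learner attains $\Pr(\loss\le\ell^*+\eta)\ge1-\eta$ with $\lceil\sigma^2\rceil N$ payoff samples.
\end{enumerate}
\end{theorem}

We prove the first claim here and the second in Section~\ref{sec:upper}. Call a sequence of sizes $(n,d)$ and learners \emph{blind} if $d\to\infty$ and $\Delta\to0$. Then $n/d\to\infty$, and we index the sequence by $n$. A family of random objects is \emph{small} if it is indexed by a non-random set of size $e^{o(n)}$.

We begin by letting the learner's knowledge grow continuously.

\begin{lemma}\label{lem:posterior}
There is a filtration $(\cF_t)_{0\le t\le T}$, with the seed $\cF_0$-measurable and the transcript $\cF_T$-measurable, such that the rows are independent given $\cF_t$. Their conditional laws $\mu_{i,t}$ are continuous martingales that run from the prior to the posterior given the transcript. On $[k-1,k]$, the law $\mu_{i,t}$ is constant unless $i=i_k$.

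Furthermore, $\Lambda=\max_{v\in\ball}\|Av\|^2$ satisfies $\E\Lambda\le5r^2$. With probability at least $1-e^{-n/5}$,
\begin{equation}\label{eq:moment}
\frac1n\sum_i\int|Bv|^2\,d\mu_{i,t}(B)\le5r^2\qquad\text{for all }t\text{ and all }v\in\ball .
\end{equation}
\end{lemma}
(Proved in Appendix \ref{app:posterior}.)

A bounded continuous martingale $M=(M_1,\dots,M_n)$ is \emph{separated} if $M_i$ is constant on $[k-1,k]$ unless $i=i_k$. Distinct coordinates then have zero covariation, so $\prod_i(1+\lambda M_i)$ is a martingale for every $\lambda$.

A \emph{test} is a Lipschitz function $\Psi:(\real^r)^m\to[-1,1]$. For $\bv=(v^1,\dots,v^m)\in\ball^m$, the learner's \emph{prediction} of the test at time $t$ is the array
\[
\Phi_t(\bv)_i=\int\Psi(B\bv)\,d\mu_{i,t}(B),\qquad B\bv=(Bv^1,\dots,Bv^m).
\]
There are exponentially many essentially different tuples $\bv$. The key lemma says that a blind learner has only subexponentially many different histories of predictions.

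\begin{lemma}[Compression]\label{lem:cover}
Along a blind sequence, every test admits a small family $\cM$ of separated martingales with entries in $[-2,2]$ such that
\[
\sup_{\bv\in\ball^m}\ \min_{M\in\cM}\ \sup_t\|\Phi_t(\bv)-M(t)\|\to0\quad\text{in probability.}
\]
\end{lemma}
(Proved in Appendix \ref{app:cover}.)

As a consequence, predictions behave like martingales even when $\bv$ is chosen with hindsight. Let $\gamma(\bv)=\E\Psi(Y^1,\dots,Y^m)$, where the $Y^l$ are jointly Gaussian and centered, with $\E Y^l(Y^{l'})^\top=\inner{v^l}{v^{l'}}I_r$.

\begin{lemma}\label{lem:uniform}
Fix a blind sequence and a test. The following limits hold in probability.
\begin{enumerate}
\item[(a)] Take any small family of pairs $(\tau,g)$, where $\tau$ is a stopping time and $g\in[-1,1]^n$ is $\cF_\tau$-measurable. Then $\inner{g}{\Phi_t(\bv)-\Phi_\tau(\bv)}\to0$, uniformly over the family, $t\ge\tau$ and $\bv$.
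\item[(b)] Both $\max_i|\Phi_0(\bv)_i-\gamma(\bv)|$ and $\inner{\mathbf 1}{\Phi_t(\bv)}-\gamma(\bv)$ tend to zero, uniformly in $t$ and $\bv$.
\end{enumerate}
\end{lemma}
(Proved in Appendix \ref{app:uniform}.)

A \emph{centered test of variance $s$} is the real or imaginary part of
\begin{equation}\label{eq:centered}
\tfrac12\,e^{\mathrm i\,\omega\cdot(y^1,\dots,y^{m-1})}\big(e^{\mathrm i\,\omega'\cdot y^m}-e^{-s|\omega'|^2/2}\big),
\end{equation}
where $\omega,\omega'$ and $s\ge0$ are rational. It has mean zero when $y^m$ is $N(0,sI_r)$ and independent of the other arguments. The next lemma gives a small dictionary of directions outside which the learner can predict nothing.

\begin{lemma}[Dictionary]\label{lem:dict}
Along a blind sequence there are stopping times $0=t_0\le\dots\le t_H$, with $H=e^{o(n)}$, and small families $\cD_0\subseteq\dots\subseteq\cD_H$ of random elements of $\ball$. The members of $\cD_k$ are $\cF_{t_k}$-measurable, and the following hold.
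\begin{enumerate}
\item[(a)] $\Pr(t_H=T)\to1$, and $\|\Phi_{t_{k+1}}(\bv)-\Phi_{t_k}(\bv)\|\le n^{-1/2}$ for all tests, $k$ and $\bv$.
\item[(b)] For every centered test of variance $s$ and every $\epsilon>0$, there is $h>0$ such that, with probability tending to one, the following is true for all $k$ and $\bv$. If $|\|v^m\|^2-s|<h$, and $|\inner{v^m}{u}|<h$ for all $u\in\cD_k\cup\{v^1,\dots,v^{m-1}\}$, then $\|\Phi_{t_k}(\bv)\|\le\epsilon$.
\end{enumerate}
\end{lemma}
(Proved in Appendix \ref{app:dict}.)

\begin{proof}[Proof of Theorem \ref{thm:main}, first claim]
If the claim fails, some blind sequence has $\Pr(\loss\le\ell^*-\eta)\ge\eta$. We extract from it a control of value below $\ell^*$.

\medskip\noindent\emph{Step 1: a typical player.}
Given $\cF_T$, the output is fixed and the rows are independent. On the event \eqref{eq:moment}, the conditional variance of $\loss$ is therefore $\mathcal O(1/n)$. So for large $n$, with probability at least $\eta/2$, we have \eqref{eq:moment}, $t_H=T$ and
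\begin{equation}\label{eq:goodloss}
\E[\loss\mid\cF_T]\le\ell^*-\eta/2 .
\end{equation}
We use countably many instances of Lemmas \ref{lem:uniform} and \ref{lem:dict}. The tests are the centered tests and the sines and cosines with rational frequencies. The pairs are $(t_k,g)$ with $g_i=\zeta(u^1_i,\dots,u^b_i)$, where $\zeta$ is such a sine or cosine and $u^1,\dots,u^b\in\cD_k$. For each $\zeta$ these pairs form a small family. By a diagonal choice, fix one outcome for each $n$ in the above event, so that all these conclusions hold along the chosen outcomes.

Now draw a player $i$ uniformly and a row $B$ from $\mu_{i,T}$. A \emph{bounded sequence} is a sequence $v=(v_n)$ of arrays $v_n\in(\real^r)^n$ with uniformly bounded entries. For finitely many bounded sequences, the joint laws of the output $\nu_i$, the entries $v_{n,i}$ and the fields $Bv_n$ are tight by \eqref{eq:moment}. Fix a nonprincipal ultrafilter, and take all further limits along it. The limit laws are consistent. Kolmogorov's theorem gives one probability space that carries limit variables $\nu$, $\hat v$ and $Y(v)$ for all bounded sequences $v$. We complete all $\sigma$-fields on this space.

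Let $\cI$ be generated by all the $\hat v$. Continuous entrywise operations pass to the limit. Hence $\nu$ is $\cI$-measurable, and the $\hat v$ are dense in $L^2(\cI;\real^r)$.

In fact, every bounded $\cI$-measurable vector is some $\hat v$. To see this, approximate it in $L^2$ by uniformly bounded sequences $v^{(j)}$ with $\lim\|v_n^{(j)}-v_n^{(j+1)}\|<2^{-j}$. Then take $v_n=v_n^{(j(n))}$, where $j(n)\le n$ is largest such that $\|v_n^{(j)}-v_n^{(j+1)}\|<2^{-j}$ for all $j<j(n)$.

By Lemma \ref{lem:uniform}(b), the $Y(v)$ are jointly Gaussian and centered, with
\begin{equation}\label{eq:isometry}
\E\,Y(v)Y(v')^\top=\E[\hat v\cdot\hat v']\,I_r .
\end{equation}
Thus $Y(v)$ depends linearly on $\hat v$, and from now on we identify $v$ with $\hat v$. Put $X=\chi(\nu)$ and $Q=\E|X|^2$. The losses are uniformly integrable by \eqref{eq:moment}, so \eqref{eq:goodloss} gives
\begin{equation}\label{eq:limitloss}
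\E\,\ell(\nu,Y(X))\le\ell^*-\eta/2 .
\end{equation}
If $Q=0$, this is already the value of a control, which is a contradiction. Assume $Q>0$.

\medskip\noindent\emph{Step 2: new directions have fresh fields.}
For a sequence of indices $k=(k_n)$, let $\cG(k)$ be generated by the limits of all sequences with $u_n\in\cD_{k_n}$. The ultrafilter orders any two index sequences, so these $\sigma$-fields are totally ordered by inclusion. Put $q(k)=\E|\E[X\mid\cG(k)]|^2$. For $0\le c\le Q$, define
\[
V_c=\overline{\operatorname{span}}\bigcup_{q(k)\le c}L^2(\cG(k);\real^r),\qquad
\cG_c=\cI\cap\bigcap_{q(k)>c}\cG(k).
\]
Both increase with $c$, and $\cG_Q=\cI$. Let $P_c$ be the orthogonal projection onto $V_c$. It is either zero or a conditional expectation, so $|P_cX|\le1$. Monotone families of orthogonal projections converge strongly, and therefore
\begin{equation}\label{eq:sandwich}
\E|P_cX|^2\le c\le\E\big|\E[X\mid\cG_c]\big|^2 .
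\end{equation}

\emph{Claim.} Let $v^1,\dots,v^m$ be bounded and $\cI$-measurable. If $v^m$ is orthogonal to $V_c$ and to $v^1,\dots,v^{m-1}$, then $Y(v^m)$ is independent of $\cG_c\vee\sigma(Y(v^1),\dots,Y(v^{m-1}))$.

To prove it, rescale so that the representing sequences lie in $\ball$ and $s=\E|v^m|^2$ is rational. Fix a centered test $\Psi$ of variance $s$, and put $p(k)=\lim\|\Phi_{t_{k_n}}(\bv_n)\|$. If a bounded scalar $g$ is the limit of $(g_n)$, then
\[
\E[g\Psi(Y(\bv))]=\lim\inner{g_n}{\Phi_T(\bv_n)}.
\]
When $g_n$ is a fixed trigonometric polynomial, with rational frequencies, in members of $\cD_{k_n}$, Lemma \ref{lem:uniform}(a) lets us replace $T$ by $t_{k_n}$. By Cauchy--Schwarz and density,
\begin{equation}\label{eq:predict}
\big|\E[g\Psi(Y(\bv))]\big|\le p(k)\,(\E g^2)^{1/2}\qquad\text{for all }g\in L^2(\cG(k)).
\end{equation}
For the last index $k_n=H$ no replacement is needed, so \eqref{eq:predict} then holds for all $g\in L^2(\cI)$.

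Suppose that $q(k)\le c$. Then $v^m$ is orthogonal to the limit of every sequence from $\cD_{k_n}$. Choosing the most correlated member for each $n$ shows that $\lim\max_{u\in\cD_{k_n}}|\inner{v^m_n}{u}|=0$. Lemma \ref{lem:dict}(b) now gives
\begin{equation}\label{eq:zero}
q(k)\le c\quad\Longrightarrow\quad p(k)=0 .
\end{equation}

Fix $\epsilon>0$. Let $k_n$ be the first index with $\|\Phi_{t_{k_n}}(\bv_n)\|\ge\epsilon$, or $H$ if there is none. At index $0$ this norm tends to zero by Lemma \ref{lem:uniform}(b), and it moves in steps of at most $n^{-1/2}$. Hence $p(k)\le\epsilon$. Moreover, either $k_n=H$ along the ultrafilter, or $p(k)=\epsilon$. In the second case, \eqref{eq:zero} gives $q(k)>c$, so $\cG_c\subseteq\cG(k)$.

In both cases \eqref{eq:predict} applies to every $g\in L^2(\cG_c)$. Letting $\epsilon\to0$ gives $\E[g\Psi(Y(\bv))]=0$. In view of \eqref{eq:centered}, this is the factorization of characteristic functions that proves the claim.

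\medskip\noindent\emph{Step 3: the control.}
Fix an integer $J$ and put $\kappa=Q/J$. For $0\le j\le J$, let $X_j=P_{j\kappa}X$ and $s_j=\E|X_j|^2\le j\kappa$. The sequence $0,X_0,\dots,X_J,X$ has orthogonal increments. By \eqref{eq:isometry}, its image under $Y$ has independent Gaussian increments. Interpolate with independent Brownian bridges, and continue independently after time $Q$. This gives a Brownian motion $W$ with
\[
W_{s_j}=Y(X_j),\qquad W_Q=Y(X).
\]

Each increment after $X_j$ is orthogonal to $V_{j\kappa}$. By the claim, its image is independent of the $\sigma$-field generated by $\cG_{j\kappa}$ and the images of all other increments. Consequently, the increments of $W$ after time $s_j$ are independent of $\cG_{j\kappa}\vee\sigma(W_u:u\le s_j)$. Since $s_j\le j\kappa$, the process $W$ is a Brownian motion for the filtration
\[
\cH_t=\sigma(W_u:u\le t)\vee\cG_{\min(Q,\,\kappa\lfloor t/\kappa\rfloor)} .
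\]

Finally, shift time by putting $\cH'_t=\cH_{t+\kappa}$ and $W'_t=W_{t+\kappa}-W_\kappa$. For $t\le Q$, the $\sigma$-field $\cH'_t$ contains some $\cG_c$ with $c\ge t$. So \eqref{eq:sandwich} implies \eqref{eq:constraint}, and $\nu$ is $\cH'_Q$-measurable. Thus $(\cH',W',\nu)$ is a control. Since $\E|W'_Q-W_Q|\le2\sqrt{r\kappa}$, inequality \eqref{eq:limitloss} gives
\[
\ell^*\le\ell^*-\eta/2+2L\sqrt{r\kappa}.
\]
This is false for large $J$.
\end{proof}

\subsection{Inference from Constantly Many Samples}\label{sec:upper}
We need three elementary facts about payoff samples. Below, $\mathsf I$ is the mutual information between $A$ and the transcript.

\begin{lemma}\label{lem:samples}
There is a constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] Every learner has $\mathsf I\ge nd\Delta\log\frac{\Delta(n-1)}{ed}$. A learner that uses $N$ payoff samples has $\mathsf I\le CnN/\sigma^2$.
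\item[(b)] Suppose each player $i$ holds the entry $v_i$ of some $v\in\ball$, possibly chosen from past observations. With $2b$ completely uncoupled samples, the players obtain an estimate $\hat y$ with $\E\|\hat y-Av\|^2\le C(1+\sigma^2)/b$.
\item[(c)] With $\lceil C(1+\sigma^2)d\log n\rceil$ samples, one recovers $A$ exactly with probability at least $1-1/n$.
\end{enumerate}
\end{lemma}
(Proved in Appendix \ref{app:samples}.)

\begin{proof}[Proof of Theorem \ref{thm:main}, second claim]
By averaging $\lceil\sigma^2\rceil$ repetitions and adding private noise, we may assume $\sigma=1$. Take a control of value at most $\ell^*+\eta/4$. If $Q=0$, every player can use the mixed action $\E\nu$ and no samples are needed.

Otherwise let $\kappa=Q/J$, with $J$ so large that $2L\sqrt{r\kappa}\le\eta/4$. Define
\[
G_j=W_{j\kappa}-W_{(j-1)\kappa}\quad(1\le j\le J+1),\qquad X_j=\E[X\mid\cH_{j\kappa}]\quad(1\le j\le J).
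\]
Later increments of $W$ are independent of $\cH_{j\kappa}$. By sampling successively from conditional laws, we may therefore assume that $X_j$ is a Borel function of $(U,G_1,\dots,G_j)$ and that $\nu=f(U,G_1,\dots,G_J)$. Here $U$ is uniform on $[0,1]$ and independent of the $G_j$. We let $U$ also encode a supply of further independent signs.

\medskip\noindent\emph{Step 1: orthogonal pieces.}
Let $q_j=\E|X_j|^2$, so $q_j\ge j\kappa$ and $q_J=Q$. The map $\mathbf 1_{[0,q_j]}\mapsto X_j$ defines a linear isometry on a subspace of $L^2[0,Q]$. Enlarge this subspace by the functions $\mathbf 1_{((j-1)\kappa,j\kappa]}$. Extend the isometry by sending an orthonormal basis of the added orthogonal directions to unused signs times a fixed unit vector.

Let $Z_j$ be the image of $\mathbf 1_{((j-1)\kappa,j\kappa]}$. As $j\kappa\le q_j$, it is a linear combination of $X_1,\dots,X_j$ and the sign vectors. Let $Z_0$ be $\sqrt\kappa$ times one more sign vector. We obtain bounded, mutually orthogonal vectors with
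\[
Z_j=f_j(U,G_1,\dots,G_j),\qquad\E|Z_j|^2=\kappa,\qquad Z_1+\dots+Z_J=X .
\]
By Lusin's theorem and Dugundji's extension theorem, there are continuous maps $\tilde f_j,\tilde f$, with the same bounds, that agree with $f_j,f$ outside a set of probability $\epsilon$.

\medskip\noindent\emph{Step 2: the learner.}
Player $i$ draws a uniform $U_i$. In round $j=0,\dots,J$ it computes
\[
z^j_i=\tilde f_j(U_i,\hat y^1_i,\dots,\hat y^j_i).
\]
The players then obtain an estimate $\hat y^{j+1}$ of $Az^j$ from Lemma \ref{lem:samples}(b), after rescaling. Player $i$ outputs $\nu_i=\tilde f(U_i,\hat y_i^1,\dots,\hat y_i^J)$. This uses $2b(J+1)$ samples.

Consider any sequence with $b\to\infty$, $d\ge b^2$ and $n\ge b^2d$. Lemma \ref{lem:samples}(a) gives $\Delta\le\max\{e^2d/(n-1),\,2Cb(J+1)/d\}$, so the sequence is blind. Let $\zeta$ be continuous, let $\Psi$ be a test, and let $\bv$ be computed from the transcript. Then
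\[
\frac1n\sum_i\zeta(U_i)\Psi(A_i\bv)-\E\zeta(U)\,\gamma(\bv)\to0\quad\text{in probability.}
\]
Indeed, the average concentrates around its conditional mean given $\cF_T$, and Lemma \ref{lem:uniform} with $\tau=0$ evaluates that mean.

Induct on the rounds, using the continuity of $\tilde f_j,\tilde f$ and the vanishing estimation errors. The empirical law of $(U_i,A_iz^0,\dots,A_iz^J,A_ix)$ converges in probability to the law of
\[
(U,\tilde G_1,\dots,\tilde G_{J+1},\tilde Y).
\]
The last $J+2$ vectors are centered, jointly Gaussian and independent of $U$. Their covariance is $I_r$ times the Gram matrix of $\tilde Z_0,\dots,\tilde Z_J,\chi(\tilde\nu)$, where $\tilde Z_j$ and $\tilde\nu$ are $\tilde f_j$ and $\tilde f$ evaluated at $(U,\tilde G)$. Since $\E\Lambda\le5r^2$, it follows that $\loss\to\E\ell(\tilde\nu,\tilde Y)$ in probability.

\medskip\noindent\emph{Step 3: removing the approximation.}
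Centered Gaussian laws converge in total variation when their covariances converge to a nonsingular matrix. Induction on $j$ therefore shows that, as $\epsilon\to0$, the law of $(U,\tilde G_1,\dots,\tilde G_j)$ tends to that of $(U,G_1,\dots,G_j)$ in total variation. Also,
\[
\E\Big|\tilde Y-\sum_{j=1}^J\tilde G_{j+1}\Big|^2=r\,\E\Big|\chi(\tilde\nu)-\sum_{j=1}^J\tilde Z_j\Big|^2\to0 .
\]
Hence $\E\ell(\tilde\nu,\tilde Y)$ tends to $\E\ell(\nu,W_Q-G_1+G_{J+1})\le\ell^*+\eta/2$. Fix $\epsilon$ so that $\E\ell(\tilde\nu,\tilde Y)<\ell^*+\eta$.

Some fixed $b$ now satisfies the theorem with $d_0=b^2$. Otherwise, one failing pair $(n,d)$ for each $b$ would form a sequence that contradicts Step 2.
\end{proof}

\subsection{Nash Equilibria}
We now decide when the threshold $\reg^*$ for the regret is zero. Suppose that $\psi$ is injective. The convex function $y\mapsto\max_a\{w(a)+\psi(a)\cdot y\}$ is differentiable almost everywhere. At each such $y$, every maximizer has $\psi(a)$ equal to the gradient, so the maximizer is unique. By compactness, any Borel best response $a^*(\cdot)$ is continuous at $y$. Put $\varphi(y)=\chi(a^*(y))$.

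Call the model \emph{ordered} if at least one of the following holds, and \emph{chaotic} otherwise.
\begin{enumerate}
\item[(i)] Some mixed action $\nu$ on the maximizers of $w$ has $\chi(\nu)=0$. It is then an equilibrium for all players to use $\nu$, whatever the graph.
\item[(ii)] For some $Q>0$,
\[
\E|\varphi(\sqrt QG)|^2=Q\qquad\text{and}\qquad\E\|\nabla\varphi(\sqrt QG)\|_F^2\le1 .
\]
The second expectation is read as $+\infty$ if $\varphi$ has no square-integrable weak gradient.
\end{enumerate}

\begin{theorem}\label{thm:nash}
Let Assumptions \ref{as:features} and \ref{as:random} hold, and let $\psi$ be injective. Then $\reg^*=0$ if and only if the model is ordered. In particular, for a chaotic model there are $\epsilon,\delta,d_0>0$ such that, for $d\ge d_0$, every learner that attains average regret at most $\epsilon$ with probability at least $1/2$ has $\Delta\ge\delta$.
\end{theorem}

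\begin{proof}
For $Q>0$, let $\xi_Q(t)=\E|\E[\varphi(W_Q)\mid W_t]|^2$. Expanding in Hermite polynomials gives $\xi_Q(t)=\sum_kc_k(t/Q)^k$ with $c_k\ge0$. So $\xi_Q$ is convex on $[0,Q]$. Its left derivative at $Q$ is $\sum_kkc_k/Q=\E\|\nabla\varphi(\sqrt QG)\|_F^2$. Condition (ii) is therefore equivalent to
\begin{equation}\label{eq:ordered}
\xi_Q(Q)=Q\quad\text{and}\quad\xi_Q(t)\ge t\ \text{ for all }t\in[0,Q].
\end{equation}
If \eqref{eq:ordered} holds, the pure action $a^*(W_Q)$ is a control with zero regret. If (i) holds, so is the constant mixed action $\nu$.

Conversely, take controls $(\cH^k,W^k,\nu_k)$ whose regret tends to zero. Pass to a subsequence along which $Q_k\to Q$. If $Q=0$, any limit in law of $\nu_k$ almost surely satisfies (i).

If $Q>0$, put $G_k=W^k_{Q_k}/\sqrt{Q_k}$. Any limit in law $(\nu,G)$ of $(\nu_k,G_k)$ has $\reg(\nu,\sqrt QG)=0$. So $\nu$ is almost surely the pure action $a^*(\sqrt QG)$. As $\varphi$ is bounded and almost everywhere continuous, $\E|\chi(\nu_k)-\varphi(\sqrt QG_k)|^2\to0$. This gives $\xi_Q(Q)=Q$. Applying \eqref{eq:constraint} at $t=\rho Q_k$ and passing to the limit gives $\xi_Q(\rho Q)\ge\rho Q$ for every $\rho\in[0,1]$. Thus \eqref{eq:ordered} holds.

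The last assertion follows from Theorem \ref{thm:main}.
\end{proof}

In the following examples $\theta\ne0$ and $\lambda>0$, so (i) fails.
\begin{itemize}
\item \emph{Linear influence games} \cite{IO}. Take $\actions=\{\pm1\}$, $w(a)=\theta a$ and $\psi(a)=\chi(a)=a$. Then $\varphi(y)=\operatorname{sign}(\theta+y)$ has a jump, and the model is chaotic.
\item \emph{Fourier games.} Let $\actions$ be the circle, with $w(a)=\theta\cos a$, $\chi(a)=(\cos a,\sin a)$ and $\psi=\lambda\chi$. These give the lowest-frequency basis functions in the experiment of \cite{BH}. Here $\varphi(y)=z/|z|$ with $z=(\theta,0)+\lambda y$. The function $\|\nabla\varphi\|_F^2=\lambda^2/|z|^2$ is not locally integrable in the plane, so the model is chaotic for every $\lambda$.
\item \emph{Quadratic games with a budget.} Take $\actions=[-1,1]$, $w(a)=\theta a-a^2/2$, $\chi(a)=a$ and $\psi(a)=\lambda a$. Then $\varphi$ clips $\theta+\lambda y$ to $[-1,1]$. The equation in (ii) has a solution, and all solutions lie in $[\min(\theta^2,1)/2,1]$. The gradient term equals $\lambda^2\Pr(|\theta+\lambda\sqrt QG|<1)$. It is at most $\lambda^2$, and has order $\lambda$ as $\lambda\to\infty$. So the model is ordered for $\lambda\le1$ and chaotic for large $\lambda$.
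\end{itemize}

\subsection{Sample Complexity}

\begin{corollary}\label{cor:samples}
Let Assumptions \ref{as:features}--\ref{as:loss} hold, and fix $\eta\in(0,1)$. There are $c,d_0>0$ such that the following holds for $d_0\le d\le n/d_0$. Attaining $\loss\le\ell^*-\eta$ with probability at least $\eta$ requires $c\sigma^2d\log(n/d)$ payoff samples. If the players broadcast messages instead, it requires $cnd\log(n/d)$ bits.

Conversely, $\mathcal O((1+\sigma^2)d\log n)$ samples, or $\mathcal O(nd\log(n/d))$ bits, suffice to output a profile of minimum loss with probability at least $1-1/n$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} and Lemma \ref{lem:samples}(a) give $\mathsf I\ge\frac12\delta nd\log(n/d)$ when $n/d$ is large. A sample contributes at most $Cn/\sigma^2$ to $\mathsf I$, and a bit at most $\log2$. For the converse, recover $A$ by Lemma \ref{lem:samples}(c), or let each player broadcast its row. Then minimize $\loss$ over the compact set of profiles.
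\end{proof}

Every game with compact metric action sets and continuous utilities has a mixed Nash equilibrium \cite{Gli}. Take $\sigma\ge1$, a large enough $d\le n^{0.99}$, and a small fixed $\epsilon$. Reaching average regret $\epsilon$ with probability $1/2$ then takes $\mathcal O(\sigma^2)$ samples in an ordered model and $\Theta(\sigma^2d\log n)$ samples in a chaotic one. The lower bound also holds in the worst case over any class of nonparametric pairwise games that contains a chaotic model.

\section{Conclusion}
In random pairwise games of large enough degree, any average loss that can be approached without locating edges can be approached with constantly many payoff samples. Beating the threshold \eqref{eq:threshold} by a fixed margin exposes a constant fraction of the graph. In chaotic models this applies to finding an approximate Nash equilibrium, which justifies structure learning as a step toward inference.

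The result has limits. It guarantees a constant fraction of the edges, not all of them, and the recovery is information-theoretic. The constants $\delta$, $d_0$ and $N$ come from compactness and are not explicit. Independence of the rows is essential to the proof, so games with reciprocal edges remain open.

\appendix

\section{Proof of Lemma \ref{lem:posterior}}\label{app:posterior}
The prior is a product, and each answer multiplies the likelihood by a function of one row. So the posterior stays a product, and step $k$ changes only its factor $i_k$.

Let $\beta$ be a scalar Brownian motion independent of the seed. Generate the $k$th answer, according to its law given the seed and the earlier answers, as a measurable function of these and of $\beta_k-\beta_{k-1}$. At the end, draw $A$ from the posterior. This reproduces the joint law of $A$ and the transcript.

Let $\cF_t$ be the completed filtration of the seed and $\beta$. Its martingales have continuous versions. At integer times, the conditional law of $A$ is the posterior. For $t\in[k-1,k]$ it is an average of products that differ only in factor $i_k$. So it is again a product with the same other factors.

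For the moment bound, convexity shows that $\Lambda$ is at most the maximum of $\|Av\|^2$ over $v\in\{\pm1\}^{rn}$. For such $v$, given the graph, the $rn$ coordinates of $Av$ are independent and sub-Gaussian with variance proxy $r$. Each coordinate $Z$ satisfies $\E e^{Z^2/(4r)}\le\sqrt2$. Hence
\[
\E e^{n\Lambda/(4r)}\le2^{3rn/2}.
\]
Jensen's inequality gives $\E\Lambda\le6r^2\log2\le5r^2$. Conditional Jensen and the maximal inequality give
\[
\Pr\big(\sup_t\E[\Lambda\mid\cF_t]>5r^2\big)\le2^{3rn/2}e^{-5rn/4}\le e^{-n/5}.
\]
The left side of \eqref{eq:moment} is at most $\E[\Lambda\mid\cF_t]$ for every $v\in\ball$. \qed

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
Fix $h\in(0,1)$. We construct at most $e^{hn}$ martingales that achieve error $6\sqrt h$ with probability tending to one. Letting $h\to0$ slowly then proves the lemma.

\paragraph{Step 1: discretization.}
By Fej\'er's theorem, $\Psi$ can be approximated uniformly on any cube by trigonometric polynomials with values in $[-1,1]$. On the event \eqref{eq:moment}, fields outside a large cube have small average posterior probability, uniformly in $t$ and $\bv$. The same event controls the effect of rounding the entries of $\bv$.

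At a cost of $h$ in the error, we may therefore assume that $\Psi(y)=\sum_\omega c_\omega e^{\mathrm i\omega\cdot y}$ is a finite sum. We may also assume that each $\bv_j=(v^1_j,\dots,v^m_j)$ lies in a finite set $\Gamma$. Neither choice depends on $n$ or $d$.

\paragraph{Step 2: predicting from few coordinates.}
Choose $\alpha\in(0,1/2)$ with $(e|\Gamma|/(2\alpha))^{2\alpha}\le e^h$. Let the random set $I$ contain each player independently with probability $\alpha$. We write $\E_I$ and $\Pr_I$ for averages over $I$ alone. For a row $B$, put $e_{\omega j}(B)=\exp(\mathrm i\omega\cdot B_j\bv_j)$ and
\[
F_\omega(B)=\prod_j\Big(1+\frac{\mathbf 1\{j\in I\}}{\alpha}\big(e_{\omega j}(B)-1\big)\Big),\qquad f_{I,\bv}=\operatorname{Re}\sum_\omega c_\omega F_\omega .
\]
Then $\E_If_{I,\bv}(B)=\Psi(B\bv)$, and $f_{I,\bv}$ depends on $\bv$ only through $(\bv_j)_{j\in I}$.

Let $B,B'$ be rows with supports $S,S'$. The $j$th factor of $\E_IF_\omega(B)\overline{F_\omega(B')}$ is
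\[
e_{\omega j}(B)\overline{e_{\omega j}(B')}+(\alpha^{-1}-1)\big(e_{\omega j}(B)-1\big)\big(\overline{e_{\omega j}(B')}-1\big).
\]
The first term has modulus one. The second vanishes unless $j\in S\cap S'$, and has modulus at most $C_1/d$, where $C_1$ does not depend on $n,d$. Hence the covariance of $F_\omega(B)$ and $F_\omega(B')$ has modulus at most
\[
(1+C_1/d)^{|S\cap S'|}-1\le e^{C_1}|S\cap S'|/d .
\]
For a law $\mu$ on rows, define its \emph{overlap} as $\operatorname{ov}(\mu)=d^{-1}\sum_j\mu(B_j\ne0)^2$. This is the mean of $|S\cap S'|/d$ under $\mu\otimes\mu$. Integrating the covariance bound and summing over $\omega$, we obtain a constant $K$, independent of $n,d,\mu,\bv$, with
\begin{equation}\label{eq:variance}
\E_I\Big|\int\big(f_{I,\bv}(B)-\Psi(B\bv)\big)\,d\mu(B)\Big|\le K\sqrt{\operatorname{ov}(\mu)} .
\end{equation}

\paragraph{Step 3: uniformity in time and in $\bv$.}
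The process $\operatorname{ov}(\mu_{i,t})$ is a continuous submartingale. It starts at $d/(n-1)\le\Delta$, and its terminal mean, averaged over $i$, is $\Delta$. Let $\tau_i$ be the first time it reaches $\sqrt\Delta$, with $\tau_i=\infty$ if it never does. By the maximal inequality, the expected fraction of players with $\tau_i\le T$ is at most $\sqrt\Delta$. So with probability tending to one there are at most $hn$ such players.

Fix $\bv\in\Gamma^n$. For each $I$, define
\[
R_i(t)=\int\big(f_{I,\bv}(B)-\Psi(B\bv)\big)\,d\mu_{i,t\wedge\tau_i}(B),\qquad\rho_i=\inf\{t:|R_i(t)|\ge h\}.
\]
Put $p_i=\Pr_I(\rho_i\le T)$ and
\[
N_i(t)=\E_I\Big[\mathbf 1\{\rho_i\le t\}\,\frac{R_i(\rho_i)-R_i(t)}{R_i(\rho_i)}\Big].
\]
For each $I$, the bracket is the increment of a martingale after $\rho_i$, multiplied by a bounded factor known at $\rho_i$. Thus $(N_i)_i$ is a separated martingale that starts at zero. By \eqref{eq:variance},
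\[
N_i(T)\ge p_i-\epsilon_n,\qquad\text{where }\epsilon_n=K\Delta^{1/4}/h\to0.
\]
Bernoulli's inequality now gives
\[
1+\frac{N_i(T)}{2\epsilon_n}\ \ge\ \frac12\Big(1+\frac{p_i}{\epsilon_n}\Big)\ \ge\ \frac12\,\epsilon_n^{-p_i}.
\]
The product of the left sides has mean one. By Markov's inequality, for large $n$,
\[
\Pr\Big(\sum_ip_i\ge hn/4\Big)\le2^n\epsilon_n^{hn/4}.
\]
This bound tends to zero even after multiplication by $|\Gamma|^n$. So with probability tending to one, $\sum_ip_i<hn/4$ for every $\bv\in\Gamma^n$.

On that event, apply Markov's inequality over $I$. The condition $|I|\le2\alpha n$ fails with probability at most $1/2$. The condition $|\{i:\rho_i\le T\}|\le hn$ fails with probability at most $1/4$. Hence every $\bv$ has a set $I$ that satisfies both.

\paragraph{Step 4: the family.}
For every $I$ with $|I|\le2\alpha n$ and every choice of $(\bv_j)_{j\in I}$, let $M_i(t)=\int f_{I,\bv}\,d\mu_{i,t}$, stopped when its modulus reaches $2$. If the initial modulus is at least $2$, set $M_i=0$. This defines at most $(e|\Gamma|/(2\alpha))^{2\alpha n}\le e^{hn}$ separated martingales.

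Given $\bv$, use the set $I$ from Step 3. All but $2hn$ players have $\tau_i>T$ and $\rho_i>T$. For these players, $M_i$ stays within $h$ of $\Phi_t(\bv)_i\in[-1,1]$ and is never stopped. For the others, the difference is at most $3$. Thus $\sup_t\|\Phi_t(\bv)-M(t)\|^2\le h^2+18h$. Together with Step 1, the error is at most $6\sqrt h$. \qed

\section{Proof of Lemma \ref{lem:uniform}}\label{app:uniform}
(a) For $M\in\cM$ and a pair $(\tau,g)$, the processes $N_i(t)=g_i(M_i(t)-M_i(t\wedge\tau))$ form a separated martingale that starts at zero and is bounded by $4$. Let $0<\epsilon\le1$ and $\lambda=\epsilon/32$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\log\prod_i(1+\lambda N_i)\ge\lambda\sum_iN_i-16\lambda^2n .
\]
Apply the maximal inequality to this positive product, and to the one for $-N$. We get
\[
\Pr\Big(\sup_t\Big|\frac1n\sum_iN_i(t)\Big|\ge\epsilon\Big)\le2e^{-n\epsilon^2/64}.
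\]
A union bound over both small families, followed by Lemma \ref{lem:cover}, proves (a).

(b) Given $S_i$, the vector $A_i\bv$ is a sum of $d$ independent centered vectors of size $\mathcal O(d^{-1/2})$. Its covariance blocks are $d^{-1}\sum_{j\in S_i}(v_j^l\cdot v_j^{l'})I_r$. As $S_i$ is uniform, these differ from $\inner{v^l}{v^{l'}}I_r$ by $\mathcal O(d^{-1/2})$ in $L^2$, uniformly in $i$ and $\bv$. Apply the Lindeberg theorem along any sequence of $(i,\bv)$ whose Gram matrices converge. By compactness, this proves the first limit. The second follows from (a) with $\tau=0$ and $g=\mathbf 1$. \qed

\section{Proof of Lemma \ref{lem:dict}}\label{app:dict}
(a) A row has $D=\binom{n-1}d2^{r^2d}$ possible values, and $D=e^{o(n)}$ because $d/n\to0$. Regard $\mu_{i,t}$ as a vector in $\real^D$. Let $t_{k+1}$ be the first time after $t_k$ at which $\sum_i|\mu_{i,t}-\mu_{i,t_k}|^2=1/D$, or $T$ if there is no such time.

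Martingale increments are orthogonal, and $\sum_i|\mu_{i,T}|^2\le n$. So the expected number of times that this level is reached is at most $nD$. For $H=n^2D$ we get $\Pr(t_H<T)\le1/n$. By Cauchy--Schwarz,
\[
\|\Phi_{t_{k+1}}(\bv)-\Phi_{t_k}(\bv)\|^2\le\frac Dn\sum_i|\mu_{i,t_{k+1}}-\mu_{i,t_k}|^2\le\frac1n .
\]

(b) Fix a centered test $\Psi$ of variance $s$ and an integer $K\ge2$. Let $\cM$ be the family of Lemma \ref{lem:cover}. For each $k$ and $M\in\cM$, call a tuple $\bv\in\ball^m$ \emph{eligible} if
\[
\|\Phi_{t_k}(\bv)-M(t_k)\|<\tfrac1K,\qquad\big|\|v^m\|^2-s\big|<\tfrac1K,\qquad|\inner{v^m}{v^l}|<\tfrac1K\quad(l<m).
\]
Build a list of eligible tuples greedily. A tuple may be appended if its last array has inner product less than $1/K$, in absolute value, with every array in the earlier tuples. Stop at $K$ tuples, or when none can be appended.

All conditions are open, so we can always take the first admissible member of a fixed countable dense set. The list is then $\cF_{t_k}$-measurable. Put all its arrays into $\cD_k,\dots,\cD_H$, filling unused places with zero. There are countably many pairs $(\Psi,K)$. Doing this for a number of pairs that grows slowly enough with $n$ keeps $\cD_H$ small.

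Suppose that $\bv$ satisfies the hypothesis of (b) with $h=1/K$. On an event of probability tending to one, Lemma \ref{lem:cover} makes every such $\bv$ eligible for some $M$. The list of this $M$ must contain $K$ tuples $\bv_{(1)},\dots,\bv_{(K)}$, since otherwise $\bv$ could be appended. Hence
\[
\|\Phi_{t_k}(\bv)\|\le\frac2K+\Big\|\frac1K\sum_l\Phi_{t_k}(\bv_{(l)})\Big\|.
\]
By Jensen's inequality, the square of the last norm is at most
\[
\frac1K+\max_{l'<l}\Big|\frac1n\sum_i\int\Psi(B\bv_{(l')})\Psi(B\bv_{(l)})\,d\mu_{i,t_k}(B)\Big|.
\]
Lemma \ref{lem:uniform}(b), for the test $\Psi\otimes\Psi$, replaces each average by a Gaussian expectation, with a uniform error $o(1)$.

In that expectation, the last argument has variance within $1/K$ of $s$, and covariance at most $1/K$ with every other argument. If these values were exactly $s$ and $0$, the expectation would vanish. Gaussian expectations of a fixed test are continuous on the compact set of possible Gram matrices. So the expectation tends to zero, uniformly, as $K\to\infty$. Taking $K$ large proves (b). \qed

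\section{Proof of Lemma \ref{lem:samples}}\label{app:samples}
(a) Put $e^\lambda=\Delta(n-1)/d\ge1$. Any $k$ given players all lie in $S_i$ with probability at most $(d/(n-1))^k$. So for every fixed $d$-set $S$,
\[
\E e^{\lambda|S_i\cap S|}\le\Big(1+\frac{(e^\lambda-1)d}{n-1}\Big)^d\le e^{d\Delta}.
\]
Apply the Donsker--Varadhan inequality to $\lambda\sum_i|S_i\cap\widehat S_i|$, comparing the joint law of $(A,\widehat S)$ with the product of its marginals. By independence of the rows and data processing, $\mathsf I\ge\lambda nd\Delta-nd\Delta$. This is the first bound.

For the second, compare each observed payoff with $N(w(a_i),\sigma^2)$. Given the past, one sample carries information at most
\[
\frac1{2\sigma^2}\sum_i\E\big(u_i(a)-w(a_i)\big)^2\le\frac{n\max|\psi|^2\,\E\Lambda}{2\sigma^2}.
\]
The chain rule and Lemma \ref{lem:posterior} finish the proof.

(b) Choose a finite set $\actions_0\subseteq\actions$ on which both independence conditions of Assumption \ref{as:features} still hold. Let $\pi_0$ be uniform on $\actions_0$. There are $c>0$ and, for $|z|\le c$, laws $\pi_z\ge\pi_0/2$ on $\actions_0$ with $\chi(\pi_z)=\chi(\pi_0)+z$. There is also a map $\psi^\dagger:\actions_0\to\real^r$ with $\sum_a\psi^\dagger(a)\psi(a)^\top=I_r$.

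Let each player $j$ draw $a_j$ independently from $\pi_{cv_j}$. From its noisy payoff $\tilde u_i$, player $i$ forms
\[
\frac{(\tilde u_i-w(a_i))\,\psi^\dagger(a_i)}{\pi_{cv_i}(a_i)} .
\]
Since $i\notin S_i$, its mean given $A$ and the past is $\sum_jA_{ij}\chi(\pi_0)+cA_iv$. Its conditional second moment, averaged over $i$, is $\mathcal O(\Lambda+\sigma^2)$. Subtract the same statistic for $v=0$, divide by $c$, and average $b$ repetitions.

(c) Draw all actions independently from $\pi_0$. For $i\ne j$ and $a,a'\in\actions_0$, average the payoffs of player $i$ over the samples with $(a_i,a_j)=(a,a')$. Given $A$, each such payoff is sub-Gaussian with variance proxy $\mathcal O(1+\sigma^2)$, because each other in-neighbor contributes an independent term of size $\mathcal O(d^{-1/2})$. The means satisfy
\[
m_{ij}(a,a')-m_{ij}(a,a'')=\psi(a)^\top A_{ij}\big(\chi(a')-\chi(a'')\big).
\]
So $A_{ij}$ is a fixed linear function of them.

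With the stated number of samples, Chernoff bounds and a union bound give the following with probability at least $1-1/n$. Every average uses a constant fraction of the samples, and every entry of every $A_{ij}$ is estimated to within $1/(3\sqrt d)$. Rounding to $\{0,\pm1/\sqrt d\}$ recovers $A$. \qed

\end{document}
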